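\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Er}{E_{\boldsymbol r}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\begin{document}

\title[Certified route selection and local minimax regret]{Certified route selection and\\ local minimax regret in road networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A driver who chooses her route from measured travel times will in general miss the fastest one. When travel times vary smoothly, measurements on nearby roads can be pooled. We ask how to do so on a general network in such a way that the time lost, the regret, is nearly as small as possible, and how to report that loss.

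\noindent
We consider independent Gaussian measurements with known variances on an arbitrary network with $p$ intersections. The means, relative to a known reference, are smooth along roads and across intersections. We give a polynomial-time procedure that returns one route, together with a finite-sample upper confidence bound on its regret for each smoothness budget in a given list. Suppose that the travel times of any two roads differ by a factor at most $\kappa$, and that the data determine each segment's mean up to a relative error of at most a small constant times $1/(\kappa\log^2p)$. Then, with high probability, both the regret and the bound are at most $O(\kappa^2\log^7p)$ times the local minimax regret at the true travel times. This benchmark allows perturbations whose size and roughness exceed the estimation error and the smoothness budget by a factor $O(\kappa\log^2p)$. Ranking routes by posterior means or quantiles under a Laplacian prior has no such property: on certain planar instances it loses $p^{1-o(1)}$ for every smoothing parameter, while our procedure loses at most $p^{1/2+o(1)}$.
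\end{abstract}

\maketitle

\section{Introduction}

A navigation system does not know the expected travel times on its roads. It has noisy measurements of them, many on some roads and few on others. The route that it recommends is therefore usually slower than the best one, and we call the difference the \emph{regret}. A driver wants the regret to be small, and she wants to be told how large it may be.

Two features make this difficult. Nearby road pieces have similar travel times, so their measurements should be pooled, but the right amount of pooling depends on the comparison being made. A choice between two short detours may need heavy smoothing. In a choice between two long corridors the noise largely cancels, while any smoothing bias adds up. In addition, there are exponentially many routes, and a shortest-path algorithm seeks out those on which the estimation error happens to be favorable.

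The main contribution of this paper is a procedure that deals with both features on any network, and a proof that, under the assumptions described below, it is locally minimax up to logarithmic factors.

Our starting point is the work of Kamphuis, Mandjes and Serra \cite{KMS}. They cut each road into segments, put a prior based on the Laplacian of the line graph on the segment means, and tune one smoothing parameter by generalized cross-validation. Their theorem concerns the consistency of the resulting estimator on a fixed graph. They then compare given routes in simulations, using posterior means and quantiles among other criteria, and name systematic procedures for route selection as a topic for further work. Laplacian regularization on large graphs is analyzed in \cite{KZ}, its counterpart on metric graphs is developed in \cite{BCSW}, and the prediction of the travel time of a given route is studied in \cite{YJWS}. These papers address estimation. Closest to our question are Matsypura, Pan and Wang \cite{MPW}, who correct a simulator by Laplacian smoothing and obtain regret bounds and certificates for the plug-in route from edgewise error bounds. Adding up edgewise errors does not capture the cancellation of noise along a route.

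On the decision side, Yang and Yuan \cite{YY} study global and local minimax regret in linear stochastic optimization; for an unrestricted mean the global answer is a Gaussian width. Wang, Balakrishnan and Singh \cite{WBS} determine local minimax rates for locating the minimum of a smooth function, and we borrow the form of our benchmark from them. Juditsky and Nemirovski \cite{JN18,JN20} construct efficient and nearly minimax estimators over convex sets, for loss norms with a suitable structure. We are not aware of an earlier efficient procedure that exploits spatial smoothness and is provably near-optimal for choosing among all routes of a general network.

We now describe our results. We use the per-road smoothness condition of \cite{KMS}, to which we add a condition at intersections. The procedure builds walks of at most $1,2,4,\dots$ roads between all pairs of intersections, so that each stage involves only polynomially many comparisons. Every comparison gets its own pooling weights. Theorem~\ref{thm:main} makes two statements.
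\begin{itemize}
\item[$\circ$] With high probability, the regret is at most the reported certificate, and the certificate is at most an explicit quantity $\Phi$. This quantity measures the hardest sequence of two-way choices along nearly optimal routes.
\item[$\circ$] Suppose that the travel times of the roads are comparable and that each segment's mean can be estimated to polylogarithmic relative accuracy. Then every rule, however expensive, has expected regret at least $\Phi$ divided by a polylogarithmic factor somewhere in a vicinity of the truth. The vicinity consists of perturbations that exceed the pointwise estimation error and the smoothness budget by at most a polylogarithmic factor.
\end{itemize}
Nothing is assumed about the shape of the graph, and the factors do not depend on how finely the roads are cut. Corollary~\ref{cor:global} is a worst-case version, and Corollary~\ref{cor:risk} covers risk-averse drivers with known risk penalties. Proposition~\ref{prop:example} shows that posterior means and quantiles can miss the benchmark by a factor close to $\sqrt p$, even if the smoothing parameter is chosen with hindsight.

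Several ingredients are classical. We use Donoho's modulus of continuity for a single linear functional \cite{DON}, and estimators that match the data on a list of contrasts \cite{NEM,JN20}. The doubling scheme is the usual repeated squaring of path problems, and its analysis is a form of chaining \cite{DUD}. The lower bound starts from Assouad's hypercube \cite{ASS}. The main work is to convert the comparisons that trouble the procedure, which may involve all scales and overlapping data, into independent perturbations that trouble every rule.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:proc} describes the procedure. Section~\ref{sec:main} states the assumptions and the main result. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Notation, model, observations}\label{sec:model}

\subsection{Some notation}
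The network is a connected simple undirected graph $G=(V,E)$ with $p=|V|\geqslant2$. We call its vertices \emph{intersections} and its edges \emph{roads}, and $\dist(u,v)$ is the least number of roads joining $u$ and $v$. Road $e$ is cut into consecutive \emph{segments} $(e,1),\dots,(e,r_e+1)$, where $r_e\geqslant1$. The set of all segments is $\Er$. Vectors are indexed by $\Er$; we write $\one$ for the all-ones vector and $\one_a$ for the indicator of segment $a$.

A walk in $G$ is identified with the vector that counts how often it traverses each segment, so that concatenation is addition. Fix an origin $s$ and a destination $t\ne s$. A \emph{route} is a simple path from $s$ to $t$. If $\mu$ is the vector of expected travel times, we put
\[
f(\mu):=\min_{x\text{ a route}}\ip{\mu}{x},\qquad \Reg(\mu,x):=\ip{\mu}{x}-f(\mu).
\]
For positive $\mu$, erasing loops shows that $\ip{\mu}{x}\geqslant f(\mu)$ for every walk $x$ from $s$ to $t$.

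\subsection{The data format}
We observe independent averages
\[
X_a\sim\mathscr N(\mu_a,\sigma_a^2),\qquad a\in\Er,
\]
with known $\sigma_a\in(0,\infty]$. Thus $\sigma_a^2$ is the variance of one measurement divided by the number of measurements. The value $\infty$ means that the segment is unobserved; at least one segment is observed. We write
\[
\|\nu\|^2:=\sum_a\nu_a^2/\sigma_a^2,\qquad \sd(\pi)^2:=\sum_{a:\,\sigma_a<\infty}\sigma_a^2\pi_a^2,
\]
where $\pi$ always denotes a vector that vanishes on unobserved segments.

\subsection{A model for the mean}
Fix $\delta\in(0,1]$. The \emph{roughness} of a vector $\nu$ is
\begin{equation}\label{eq:S}
S(\nu):=\max\bigg\{\max_{e\in E}\Big(r_e\sum_{j=1}^{r_e}(\nu_{e,j+1}-\nu_{e,j})^2\Big)^{1/2},\ \frac1\delta\max_{a\sim a'}|\nu_a-\nu_{a'}|\bigg\},
\end{equation}
where $a\sim a'$ means that $a$ and $a'$ touch the same intersection. The first term is the one used in \cite{KMS}. The second expresses that travel times are similar around an intersection, with tolerance $\delta$. The function $S$ is a seminorm that vanishes exactly on constants. For $C>0$ we consider
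\[
\mathscr M(C):=\big\{\mu:\ \mu_a>0\text{ for all }a,\ \ S(\mu-\mu^0)\leqslant C\big\}.
\]
Here $\mu^0$ is a known reference. It may be zero, as in \cite{KMS}, or it may consist of free-flow times or simulator output, as in \cite{MPW}.

\section{Selection of a route}\label{sec:proc}

The procedure takes as input an error probability $\alpha\in(0,1)$ and a finite list $\mathscr C\subset(0,\infty)$ of candidate values of $C$, for instance $p$ consecutive powers of two. Put
\[
J:=\lceil\log_2p\rceil,\qquad \tau^2:=2J\log\big(2Jp^4|\mathscr C|/\alpha\big).
\]

\subsection{Comparing two walks}
To compare walks $y$ and $z$ we must estimate $\ip{\mu}{d}$ for $d=y-z$. Following \cite{DON}, we measure the difficulty of this task by
\[
\omega_C(d):=\max_{\nu\in U_C}\ip{\nu}{d},\qquad U_C:=\{\nu:\ S(\nu)\leqslant C,\ \|\nu\|\leqslant\tau\}.
\]
The set $U_C$ is compact, convex and symmetric, so $\omega_C$ is a seminorm. Let $S^*(d):=\sup\{\ip{\nu}{d}:S(\nu)\leqslant1\}$. The support function of an intersection of two convex sets with a common interior point is the infimal convolution of their support functions, and the infimum is attained \cite[Corollary 16.4.1]{ROC}. Hence
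\begin{equation}\label{eq:dual}
\omega_C(d)=\min_\pi\big\{\tau\sd(\pi)+C\,S^*(d-\pi)\big\}.
\end{equation}
Fix a minimizer $\pi_C(d)$. These are the pooling weights for the comparison $d$. The first term in \eqref{eq:dual} accounts for noise and the second for bias.

\subsection{Growing routes by doubling}
We first split the data, as in \cite{LDWR}. Let $Z^1_a,\dots,Z^J_a$ be independent standard normal variables with average $\bar Z_a$, and put $X^j_a:=X_a+\sqrt J\,\sigma_a(Z_a^j-\bar Z_a)$ for observed $a$. A covariance computation shows that the $X^j_a$ are independent, with distribution $\mathscr N(\mu_a,J\sigma_a^2)$.

At stage $j$ we select, for all $u,v$ with $\dist(u,v)\leqslant2^j$, a walk $y_j(u,v)$ from $u$ to $v$ with at most $2^j$ roads. At stage $0$ this is the road $uv$, or the empty walk if $u=v$. For $j=1,\dots,J$, the \emph{candidates} for $(u,v)$ are
\[
z_j(u,w,v):=y_{j-1}(u,w)+y_{j-1}(w,v),
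\]
where $w$ ranges over the intersections for which both terms are defined. Let $\mathscr D_j$ be the set of differences of two candidates for the same pair, so that $|\mathscr D_j|\leqslant p^4$. Let $\hat\mu_j$ minimize $S(\theta-\mu^0)$ over all vectors $\theta$ with
\begin{equation}\label{eq:fit}
|\ip{\theta-X^j}{\pi_C(d)}|\leqslant\tau\sd(\pi_C(d))\qquad\text{for all }d\in\mathscr D_j,\ C\in\mathscr C.
\end{equation}
A minimizer exists, since \eqref{eq:fit} defines a nonempty polyhedron and $S$ is a norm modulo constants. Then $y_j(u,v)$ is a candidate that minimizes $\ip{\hat\mu_j}{\cdot}$. The selected route $\hat x$ is obtained by erasing the loops of $y_J(s,t)$.

\subsection{The certificate}
For $C\in\mathscr C$ put $B_{C,0}:=0$ and, with $d_w:=y_j(u,v)-z_j(u,w,v)$,
\begin{equation}\label{eq:cert}
B_{C,j}(u,v):=\max_w\Big\{B_{C,j-1}(u,w)+B_{C,j-1}(w,v)+\ip{\hat\mu_j}{d_w}+2\,\omega_C(d_w)\Big\}.
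\end{equation}
The certificate is $B_C:=B_{C,J}(s,t)$. There is one certificate for each $C\in\mathscr C$, but only one route.

\subsection{Summary of the procedure}
\begin{itemize}
\item[$\circ$] Split the data into $J$ independent batches.
\item[$\circ$] At stage $j$, form the candidates and compute pooling weights for their differences.
\item[$\circ$] Find the smoothest vector that agrees with batch $j$ in the sense of \eqref{eq:fit}. Keep the candidates that it ranks first, and update \eqref{eq:cert}.
\item[$\circ$] After stage $J$, erase loops and report $\hat x$ and the numbers $B_C$.
\end{itemize}
This requires $O(Jp^4|\mathscr C|)$ second-order cone programs of size polynomial in $|\Er|$ and $|\mathscr C|$. As usual, we treat such programs as solvable in polynomial time and ignore numerical error.

\section{Assumptions, benchmark, and main result}\label{sec:main}

\subsection{Chains of forks}
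A \emph{chain of forks} consists of intersections $s=v_0,v_1,\dots,v_m=t$ and, for each $i$, two walks $y_i,z_i$ from $v_{i-1}$ to $v_i$. We require that each of its two \emph{sides} $y=\sum_iy_i$ and $z=\sum_iz_i$ has at most $2^J$ roads, counted with multiplicity. Define
\begin{equation}\label{eq:Phi}
\Phi_C(\mu):=\max\Big\{12J\sum_{i=1}^m\omega_C(y_i-z_i)-\Reg(\mu,y)-\Reg(\mu,z)\Big\},
\end{equation}
where the maximum is over all chains of forks. Apart from forks made of two empty walks, which we may delete, there are finitely many chains. Taking both sides equal to an optimal route shows that $\Phi_C(\mu)\geqslant0$.

The quantity $\Phi_C(\mu)$ is large if two nearly optimal walks separate and meet again in a way that is hard to resolve from the data. It involves only comparisons between two walks at a time.

\subsection{Assumptions on the mean and the sample sizes}
For $\kappa\geqslant1$ put
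\[
\Gamma:=10^6\kappa J^2,\qquad Q:=\Gamma^2\tau^2\log(4p).
\]
If $|\mathscr C|/\alpha$ is bounded by a fixed power of $p$, then $Q=O(\kappa^2\log^7p)$. The optimality statement needs two assumptions.
\begin{itemize}
\item[(A1)] The expected travel times of any two roads differ by a factor at most $\kappa$.
\item[(A2)] For every segment $a$ we have $2\Gamma\omega_C(\one_a)\leqslant\mu_a$.
\end{itemize}
The procedure does not use $\kappa$. When the roads have similar lengths, $\kappa$ is essentially the ratio of the highest to the lowest speed.

The number $\omega_C(\one_a)$ is the accuracy with which $\mu_a$ can be estimated, so (A2) says that data are not too scarce. Since $\omega_C(\one_a)\leqslant\tau\sigma_a$, it holds with $O(\kappa^2\log^6p)$ measurements per segment if their coefficients of variation are bounded and $|\mathscr C|/\alpha$ is as above. It can also hold on unobserved segments, through their neighbors.

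\subsection{The benchmark}
For a set $\Theta$ of mean vectors, the minimax regret is
\[
R(\Theta):=\inf_{\tilde x}\sup_{\theta\in\Theta}\E_\theta\Reg(\theta,\tilde x).
\]
The infimum is over all, possibly randomized, rules that map $X$ to a route. As in \cite{WBS}, we localize by a pointwise neighborhood of the truth:
\[
\mathscr V_C(\mu):=\big\{\mu+\nu:\ S(\nu)\leqslant\Gamma C,\ \ |\nu_a|\leqslant\Gamma\omega_C(\one_a)\text{ for all }a\big\}.
\]
Under (A2), each member of $\mathscr V_C(\mu)$ lies between $\mu/2$ and $3\mu/2$ and is therefore positive. The rules that compete in $R(\mathscr V_C(\mu))$ know $\mu$ and $C$, and they have unlimited computing time.

\subsection{Performance of the selection procedure}

\begin{theorem}\label{thm:main}
Consider any network and any variances as in Section~\ref{sec:model}. Let $C\in\mathscr C$ and $\mu\in\mathscr M(C)$.
\begin{itemize}
\item[(i)] With probability at least $1-\alpha$, simultaneously for all origins and destinations,
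\[
\Reg(\mu,\hat x)\leqslant B_C\leqslant\Phi_C(\mu).
\]
\item[(ii)] If {\rm(A1)} and {\rm(A2)} hold, then for every origin and destination
\[
\Phi_C(\mu)\leqslant Q\,R(\mathscr V_C(\mu)).
\]
\end{itemize}
\end{theorem}

In a worst-case comparison with $\mu^0=0$, the enlargement of the smoothness budget can be traded for a lower floor on the travel times. Let $\mathscr K(C,\kappa,\zeta)$ be the set of $\mu$ that satisfy $S(\mu)\leqslant C$, (A1), and $\min_a\mu_a\geqslant\zeta$.

\begin{corollary}\label{cor:global}
Let $\mu^0=0$, $C\in\mathscr C$ and $\zeta\geqslant2\Gamma\max_a\omega_C(\one_a)$. For every $\mu\in\mathscr K(C,\kappa,\zeta)$, with probability at least $1-\alpha$,
\[
\Reg(\mu,\hat x)\leqslant B_C\leqslant(\Gamma+1)\,Q\,R\Big(\mathscr K\Big(C,3\kappa,\frac{\zeta}{2\Gamma+2}\Big)\Big).
\]
\end{corollary}

\section{Route selection examples}\label{sec:ex}

\subsection*{Example 1: One smoothing parameter is not enough}
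For $N\geqslant12$, take intersections $s,w_0,w_1,\dots,w_N=t$. Join $s$ to $w_0$ by an upper and a lower branch of $N+1$ roads each. At each of the $2N$ interior intersections of these branches, attach a dead-end street of $7$ roads. For $k=1,\dots,N$, join $w_{k-1}$ to $w_k$ by an upper and a lower branch of $2$ roads each. This network is planar, has maximum degree $4$, and has $p=19N+2$ intersections.

Set $r_e=1$, $\delta=1$ and $\sigma_a=1$ throughout. For $k=0,\dots,N$, let $d_k$ be the upper branch ending in $w_k$ minus the lower one. With $\kappa=2$, $\Delta:=1/5000$ and $C:=\Delta/(2\Gamma)$, put
\[
\mu^0:=\zeta\one+\frac C4d_0+\frac\Delta2\sum_{k=1}^Nd_k,\qquad \mu:=\mu^0-\frac C2d_0,
\]
where $\zeta=\zeta(N)$ is sufficiently large. Then $\mu\in\mathscr M(C)$, and (A1) and (A2) hold.

Let $\bar L$ be the Laplacian of the graph in which two segments are adjacent if they touch. The prior of \cite{KMS}, applied to $\mu-\mu^0$, gives the posterior
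\begin{equation}\label{eq:post}
\mathscr N\big(\mu^0+H_\lambda(X-\mu^0),\,H_\lambda\big),\qquad H_\lambda:=(I+\lambda\bar L)^{-1}.
\end{equation}

\begin{proposition}\label{prop:example}
In this example, let $\alpha=1/p$, $C\in\mathscr C$ and $|\mathscr C|\leqslant p$. Then $R(\mathscr V_C(\mu))=O(\sqrt N)$ and $\Phi_C(\mu)=O(\sqrt N\log^2N)$. In contrast, there is an absolute constant $c>0$ such that the following holds with probability tending to one as $N\to\infty$. For every $\lambda\geqslant0$ and every level in $(0,1)$, each route that minimizes the quantile of its expected travel time under \eqref{eq:post} has regret at least $cN/\log^2N$.
\end{proposition}

The statement is uniform in $\lambda$, so it covers cross-validation and any other way of tuning $\lambda$. The level $1/2$ corresponds to the posterior mean. A small $\lambda$ leaves too much noise at the short forks, and a large $\lambda$ blurs the long branches with their side streets.

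\subsection*{Example 2: Risk-averse drivers}
Suppose that the driver minimizes $\ip{\mu}{x}+g(x)$, where
\begin{equation}\label{eq:g}
g(x)=\min_{\beta\in\mathscr B}\{\ip{q_\beta}{x}+c_\beta\}
\end{equation}
for a finite set $\mathscr B$, known vectors $q_\beta\geqslant0$, and known numbers $c_\beta$. Define $f_g$, $\Reg_g$ and $R_g$ as before, with this disutility in place of $\ip{\mu}{x}$.

If $q$ is the known vector of travel time variances, a single term gives the mean--variance criterion. An upper quantile of a Gaussian travel time has penalty
\[
c\sqrt{\ip{q}{x}}=\inf_{\beta>0}\big\{\beta\ip{q}{x}+c^2/(4\beta)\big\},\qquad c>0.
\]
Restricting $\beta$ to a finite geometric grid gives the form \eqref{eq:g}, with arbitrarily small relative error.

We now use $J+1$ batches and take $\tau^2:=2(J+1)\log\big(2(J+1)p^4|\mathscr B|^2|\mathscr C|/\alpha\big)$ in all definitions. For each $\beta$, run the procedure with batches $X^j+q_\beta$, $j\leqslant J$, and reference $\mu^0+q_\beta$. This gives a route $\hat x_\beta$. Then compute $\hat\mu_{J+1}$ as in \eqref{eq:fit}, with $\mathscr D_{J+1}:=\{\hat x_\beta-\hat x_{\beta'}\}$. Let $\hat x$ minimize $\ip{\hat\mu_{J+1}}{\cdot}+g(\cdot)$ among the $\hat x_\beta$.

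\begin{corollary}\label{cor:risk}
Let $C\in\mathscr C$ and $\mu\in\mathscr M(C)$. Suppose that $\mu$ satisfies {\rm(A2)} and that every $\mu+q_\beta$ satisfies {\rm(A1)}. Then $\Reg_g(\mu,\hat x)\leqslant2Q\,R_g(\mathscr V_C(\mu))$ with probability at least $1-\alpha$.
\end{corollary}

\section{Discussion and concluding remarks}\label{sec:disc}

Under (A1) and (A2), Theorem~\ref{thm:main} shows that a polynomial-time procedure loses only the factor $Q$ against the best rule tailored to a vicinity of the truth. It also explains where the loss comes from. Whenever the procedure does badly, there is a sequence of two-way choices that no rule can resolve.

The result has several limitations. The constants and the powers of the logarithm are large, and the number of comparisons is of order $p^4$ per stage. We have not tested the procedure numerically, and a practical version would have to restrict the midpoints. We assume independent measurements and known variances. Normality matters less: part (i) uses only that the $X_a^j-\mu_a$ are independent and sub-Gaussian with variance proxy $J\sigma_a^2$.

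We do not know whether (A2) can be dropped, or whether $\Gamma$ can be replaced by a constant in the definition of $\mathscr V_C(\mu)$. Finally, part (ii) relies on \eqref{eq:S} being a maximum of local terms. It does not cover a single bound on the Laplacian energy of the whole network, as used in \cite{MPW}.

\appendix
\section{Auxiliary results}

Throughout the appendices $C\in\mathscr C$ is fixed, and we drop it from $\omega_C$, $U_C$, $\Phi_C$ and $\mathscr V_C$.

\begin{lemma}\label{lem:fit}
If $\mu\in\mathscr M(C)$, then with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
|\ip{\hat\mu_j-\mu}{d}|\leqslant2\,\omega(d)\qquad\text{for all }j\leqslant J,\ d\in\mathscr D_j.
\end{equation}
\end{lemma}

\begin{proof}
The set $\mathscr D_j$ is determined by $X^1,\dots,X^{j-1}$ and is thus independent of $X^j$. For fixed $\pi$, the variable $\ip{X^j-\mu}{\pi}$ is centered normal with variance $J\sd(\pi)^2$. So $\theta=\mu$ violates a given constraint in \eqref{eq:fit} with conditional probability at most $2e^{-\tau^2/(2J)}$. There are at most $Jp^4|\mathscr C|$ constraints in all, so with probability at least $1-\alpha$ the vector $\mu$ is feasible at every stage.

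In that case $S(\hat\mu_j-\mu^0)\leqslant C$, and hence $S(\hat\mu_j-\mu)\leqslant2C$. With $\pi=\pi_C(d)$,
\[
|\ip{\hat\mu_j-\mu}{d}|\leqslant|\ip{\hat\mu_j-\mu}{\pi}|+|\ip{\hat\mu_j-\mu}{d-\pi}|\leqslant2\tau\sd(\pi)+2CS^*(d-\pi)=2\,\omega(d).\qedhere
\]
\end{proof}

For $u\in V$ and an integer $h\geqslant1$, define a cut-off function on $V$ by
\[
\varphi_{u,h}(v):=\min\big\{1,\,(2-\dist(u,v)/h)_+\big\}.
\]
Extend it to $\Er$ by giving the first and last segment of each road the values at the corresponding endpoints, and interpolating linearly in between. Let $F(u,h)$ be the set of segments of the roads with an endpoint at distance less than $2h$ from $u$. Both endpoints of such a road are within distance $2h$ of $u$. The vector $\varphi_{u,h}$ vanishes outside $F(u,h)$, and it equals $1$ on roads with both endpoints within distance $h$ of $u$. Products and absolute values of vectors are taken entrywise.

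\begin{lemma}\label{lem:cut}
For every vector $\nu$,
\begin{itemize}
\item[(a)] $|\nu_a-\nu_{a'}|\leqslant8h\,S(\nu)$ for all $a,a'\in F(u,h)$;
\item[(b)] $S(\varphi_{u,h}\nu)\leqslant S(\nu)+h^{-1}\max_{a\in F(u,h)}|\nu_a|$.
\end{itemize}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\nu$ varies by at most $S(\nu)$ within a road. It varies by at most $\delta S(\nu)\leqslant S(\nu)$ across an intersection. We can pass from $a$ to $a'$ through at most $4h$ roads and $4h-1$ intersections, which gives (a).

For (b), write $\varphi=\varphi_{u,h}$. All segments that touch a given intersection have the same value of $\varphi$, and it lies in $[0,1]$. So the second term of \eqref{eq:S} does not increase. On a road $e$ in $F(u,h)$, the increments of $\varphi\nu$ are
\[
\varphi_{e,j+1}(\nu_{e,j+1}-\nu_{e,j})+\nu_{e,j}(\varphi_{e,j+1}-\varphi_{e,j}),
\]
and $|\varphi_{e,j+1}-\varphi_{e,j}|\leqslant1/(hr_e)$. The triangle inequality gives the claimed bound for this road. On all other roads $\varphi\nu=0$.
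\end{proof}

Call a vector $\psi$ \emph{admissible} if $S(\psi)\leqslant41C$ and $|\psi|\leqslant|\nu|$ for some $\nu\in U$. In that case $\|\psi\|\leqslant\tau$, and $|\psi_a|\leqslant\omega(\one_a)$ for all $a$. Call nonzero vectors $\psi_1,\dots,\psi_K$ \emph{separated} if, for $k\ne k'$, no road on which $\psi_k\not\equiv0$ has an endpoint in common with a road on which $\psi_{k'}\not\equiv0$. Then $K\leqslant p$. Moreover, each term of \eqref{eq:S} involves at most one $\psi_k$, so
\begin{equation}\label{eq:glue}
S\Big(\sum_k\xi_k\psi_k\Big)\leqslant\max_k|\xi_k|\,S(\psi_k)\qquad\text{for all }\xi\in\mathbb R^K.
\end{equation}

The maximizers that define $\omega$ for the different forks of a chain can have large and overlapping supports. The next lemma replaces them by separated vectors.

\begin{lemma}\label{lem:local}
Consider a chain of forks with $d_i:=y_i-z_i$. Let $\ell_i\geqslant1$ be the total number of roads of $y_i$ and $z_i$, and put $L_i:=\ell_1+\dots+\ell_i$ and $L_0:=0$. Suppose that
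\begin{equation}\label{eq:straight}
L_{i'}-L_i\leqslant3\kappa\dist(v_i,v_{i'})\qquad\text{for all }0\leqslant i<i'\leqslant m.
\end{equation}
Then there are separated admissible vectors $\psi_1,\dots,\psi_K$ and disjoint sets $I_1,\dots,I_K\subset\{1,\dots,m\}$ such that
\[
\sum_{k=1}^K\sum_{i\in I_k}|\ip{\psi_k}{d_i}|\geqslant\frac1{624\,\kappa J}\sum_{i=1}^m\omega(d_i).
\]
\end{lemma}

\begin{proof}
Put $P:=2^{J+1}$, so that $P\geqslant\max\{p,L_m\}$, and put $u_i:=v_{i-1}$.

\smallskip
\emph{Step 1: a vector for each fork.}
Fix $i$. Let $h\leqslant P$ be the smallest power of two with $h\geqslant\ell_i$, so that $\varphi_{u_i,h}=1$ on the support of $d_i$. Choose $\nu\in U$ with $\ip{\nu}{d_i}=\omega(d_i)$. Let $b_i$ be the number of least absolute value between the minimum and the maximum of $\nu$ on $F(u_i,h)$. By this choice and Lemma~\ref{lem:cut}(a),
\begin{equation}\label{eq:b}
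|b_i|\leqslant|\nu_a|\quad\text{and}\quad|\nu_a-b_i|\leqslant\min\{|\nu_a|,8hC\}\qquad\text{for }a\in F(u_i,h).
\end{equation}
We define a scale $H_i$ and a vector $\chi_i$ in three cases.

\emph{Case a): $|b_i|<32hC$.} Put $H_i:=h$ and $\chi_i:=\varphi_{u_i,h}\nu$. As $|\nu|\leqslant40hC$ on $F(u_i,h)$, Lemma~\ref{lem:cut}(b) gives $S(\chi_i)\leqslant41C$. Also $\ip{\chi_i}{d_i}=\omega(d_i)$.

\emph{Case b): $|b_i|\geqslant32hC$ and $|b_i\ip{\one}{d_i}|\leqslant\omega(d_i)/2$.} Put $H_i:=h$ and $\chi_i:=\varphi_{u_i,h}(\nu-b_i\one)$. By \eqref{eq:b} we have $|\chi_i|\leqslant|\nu|$ and $S(\chi_i)\leqslant9C$. Also $\ip{\chi_i}{d_i}\geqslant\omega(d_i)/2$.

\emph{Case c): $|b_i|\geqslant32hC$ and $|b_i\ip{\one}{d_i}|>\omega(d_i)/2$.} Let $H_i\geqslant h$ be the largest power of two not exceeding $\min\{P,|b_i|/(32C)\}$, and put $\chi_i:=\frac12|b_i|\varphi_{u_i,2H_i}$. On $F(u_i,2H_i)\supset F(u_i,h)$, the vector $\nu$ varies by at most $16H_iC\leqslant|b_i|/2$. By \eqref{eq:b} we thus have $|\nu|\geqslant|b_i|/2$ there, so $|\chi_i|\leqslant|\nu|$. If $H_i=P$, then $\chi_i$ is constant. Otherwise $|b_i|<64H_iC$, and Lemma~\ref{lem:cut}(b) gives $S(\chi_i)\leqslant|b_i|/(4H_i)\leqslant16C$.

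In all cases $\chi_i$ is admissible, it vanishes outside $F(u_i,2H_i)$, and $\ell_i\leqslant H_i$. We say that fork $i$ has type~1 in cases a) and b), and type~2 in case c).

\smallskip
\emph{Step 2: a vector for each group.}
Group the forks by their type, their scale $H=H_i$, and their \emph{window} $\lfloor L_{i-1}/H\rfloor$. We claim that each nonempty group $I$ has a member $i^*$ with
\begin{equation}\label{eq:group}
\sum_{i\in I}|\ip{\chi_{i^*}}{d_i}|\geqslant\frac14\sum_{i\in I}\omega(d_i).
\end{equation}
In a group of type~1 every $\ell_i$ exceeds $H/2$, so the group has at most two members. We take the one with the larger $\omega(d_i)$.

In a group of type~2 we take $i^*$ with the largest $|b_i|$. For $i\in I$ we have $\dist(u_i,u_{i^*})\leqslant|L_{i-1}-L_{i^*-1}|<H$ and $\ell_i\leqslant H$. So fork $i$ stays within distance $2H$ of $u_{i^*}$, where $\chi_{i^*}$ is constant. It follows that $|\ip{\chi_{i^*}}{d_i}|=\frac12|b_{i^*}\ip{\one}{d_i}|\geqslant\omega(d_i)/4$, which proves \eqref{eq:group}.

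\smallskip
\emph{Step 3: separation.}
Let $D:=\lceil24\kappa\rceil+1\leqslant26\kappa$. Sort the groups into classes by type, scale, and window modulo $D$. There are at most $2(J+2)D\leqslant156\kappa J$ classes.

Let $i^*$ and $i^{**}$ represent two different groups of one class, with scale $H$. Then $|L_{i^*-1}-L_{i^{**}-1}|>(D-1)H\geqslant24\kappa H$, and \eqref{eq:straight} gives $\dist(u_{i^*},u_{i^{**}})>8H$. The roads that carry $\chi_{i^*}$ have both endpoints within distance $4H$ of $u_{i^*}$, and likewise for $i^{**}$. So the nonzero representatives of the groups in one class are separated. Take the class with the largest sum of $\omega(d_i)$ and apply \eqref{eq:group}.
\end{proof}

The last lemma says that if a symmetric random perturbation lowers the optimal value substantially on average, then the minimax regret is large. The perturbation may be easy to detect. We therefore build it from many small steps, each of which is hard to resolve. Put $\gamma:=\Gamma/123$.

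\begin{lemma}\label{lem:walk}
Let $\psi_1,\dots,\psi_K$ be separated and admissible. There are independent symmetric random variables $\xi_k$ with $\E|\xi_k|\geqslant\gamma$ such that $\nu:=\sum_k\xi_k\psi_k$ has the following properties. For every $\mu$ we have $\mu+\nu\in\mathscr V(\mu)$, and for every real function $g$ on routes,
\[
f_g(\mu)-\E f_g(\mu+\nu)\leqslant\tfrac12Q\,R_g(\mathscr V(\mu)).
\]
\end{lemma}

\begin{proof}
Put $\varrho:=\sqrt{2\log(4p)}$, $\eta:=1/(4\tau\varrho)$ and $M:=\lceil2\gamma/\eta\rceil$, so that $2\gamma\leqslant M\eta\leqslant3\gamma$. Let $(\xi_k(n))_{n\geqslant0}$ be independent simple random walks that start at $0$, take steps $\pm\eta$, and stop on reaching $\pm M\eta$. Put $\xi_k:=\xi_k(2M^2)$. The expected stopping time is $M^2$, so each walk has stopped by time $2M^2$ with probability at least $1/2$. Hence $\E|\xi_k|\geqslant M\eta/2\geqslant\gamma$.

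By admissibility and \eqref{eq:glue}, all the vectors $\theta_n:=\mu+\sum_k\xi_k(n)\psi_k$ lie in $\mathscr V(\mu)$. Write $R:=R_g(\mathscr V(\mu))$. We show that
\begin{equation}\label{eq:step}
\E f_g(\theta_n)-\E f_g(\theta_{n+1})\leqslant4R.
\end{equation}
Summing over $n<2M^2$ then proves the lemma, because $8M^2\leqslant2304\,\gamma^2\tau^2\log(4p)\leqslant Q/2$.

Condition on the walks up to time $n$, and let $k$ range over those that have not stopped. Then $\theta_{n+1}=\theta_n+\eta\sum_k\varepsilon_k\psi_k$ with independent uniform signs $\varepsilon_k$. We use this law as a prior for the mean of $X$. Its Bayes regret is at most $R$.

The $\psi_k$ have disjoint supports, so the likelihood factorizes. The posterior mean of $\varepsilon_k$ is $\bar\varepsilon_k=\tanh(\eta Y_k)$, where
\[
Y_k:=\sum_{a:\,\sigma_a<\infty}\psi_{k,a}(X_a-\theta_{n,a})/\sigma_a^2=\eta\varepsilon_k\|\psi_k\|^2+\|\psi_k\|Z_k
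\]
and the $Z_k$ are independent standard normal variables, independent of $\varepsilon$. If $|Z_k|\leqslant\varrho$, then $|\bar\varepsilon_k|\leqslant\eta^2\tau^2+\eta\tau\varrho\leqslant1/2$. So the event $\mathscr A:=\{\max_k|\bar\varepsilon_k|\leqslant1/2\}$ has probability at least $1-2pe^{-\varrho^2/2}=1/2$.

The function $\Psi(x):=f_g(\theta_n+\eta\sum_kx_k\psi_k)$ is concave, being a minimum of affine functions. Given $X$, the expected disutility of any route is at least $\Psi(\bar\varepsilon)$. Regret is nonnegative and $\mathscr A$ is determined by $X$, so the Bayes regret is at least
\[
\mathbb P(\mathscr A)\,\E\big[\Psi(\bar\varepsilon)-\Psi(\varepsilon)\mid\mathscr A\big].
\]
Given $\mathscr A$, the pairs $(\varepsilon_k,\bar\varepsilon_k)$ are still independent, and each has the same law as its negative. This has two consequences. First, $\E[\Psi(\varepsilon)\mid\mathscr A]=\E\Psi(\varepsilon)$. Second, each $\bar\varepsilon_k$ is centered with values in $[-1/2,1/2]$, so replacing it by an independent uniform choice of $\pm1/2$ cannot increase the expectation of a concave function. Therefore
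\[
\E[\Psi(\bar\varepsilon)\mid\mathscr A]\geqslant\E\Psi(\varepsilon/2)\geqslant\tfrac12\Psi(0)+\tfrac12\E\Psi(\varepsilon).
\]
As $\Psi(0)\geqslant\E\Psi(\varepsilon)$, we obtain $R\geqslant\frac14(\Psi(0)-\E\Psi(\varepsilon))$. Averaging over the walks up to time $n$ gives \eqref{eq:step}.
\end{proof}

\section{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We work on the event \eqref{eq:good}, which does not depend on $s$ and $t$. An \emph{itinerary} is a sequence $s=v_0,v_1,\dots,v_{2^J}=t$ in which consecutive intersections are equal or adjacent. Given an itinerary, define for $0\leqslant j\leqslant J$ and $1\leqslant i\leqslant2^{J-j}$
\[
y_{j,i}:=y_j\big(v_{(i-1)2^j},v_{i2^j}\big),\qquad \rho_j:=\Reg\Big(\mu,\sum_iy_{j,i}\Big).
\]
For $j\geqslant1$ define also
\[
z_{j,i}:=y_{j-1,2i-1}+y_{j-1,2i},\qquad d_{j,i}:=y_{j,i}-z_{j,i}\in\mathscr D_j,\qquad W_j:=\sum_i\omega(d_{j,i}),
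\]
and put $W:=\sum_{j=1}^JW_j$. Then $\rho_j-\rho_{j-1}=\sum_i\ip{\mu}{d_{j,i}}$. The number $\rho_J=\Reg(\mu,y_J(s,t))$ does not depend on the itinerary, and $\Reg(\mu,\hat x)\leqslant\rho_J$. An optimal route, padded with copies of $t$, is an itinerary with $\rho_0=0$.

Unrolling \eqref{eq:cert} shows that $B_C$ is the maximum over all itineraries of
\[
T:=\sum_{j=1}^J\sum_i\big(\ip{\hat\mu_j}{d_{j,i}}+2\,\omega(d_{j,i})\big).
\]
By \eqref{eq:good},
\begin{equation}\label{eq:T}
\rho_J-\rho_0\leqslant T\leqslant\rho_J-\rho_0+4W.
\end{equation}
An itinerary with $\rho_0=0$ gives $B_C\geqslant\rho_J\geqslant\Reg(\mu,\hat x)$.

For the other inequality, take any itinerary. The walk $y_{j,i}$ was preferred to the candidate $z_{j,i}$, so $\ip{\hat\mu_j}{d_{j,i}}\leqslant0$. With \eqref{eq:good} this gives $\rho_j-\rho_{j-1}\leqslant2W_j$, and thus $\rho_j\leqslant\rho_0+2W$ for all $j$. For each $j$ the pairs $(y_{j,i},z_{j,i})$ form a chain of forks, so
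\[
12J\,W_j\leqslant\Phi(\mu)+\rho_j+\rho_{j-1}\leqslant\Phi(\mu)+2\rho_0+4W.
\]
Averaging over $j$ yields $8W\leqslant\Phi(\mu)+2\rho_0$. Applied to an itinerary with $\rho_0=0$, this shows that $\rho_J\leqslant\Phi(\mu)/4$. For an arbitrary itinerary, \eqref{eq:T} now gives
\[
T\leqslant\tfrac14\Phi(\mu)-\rho_0+\tfrac12\big(\Phi(\mu)+2\rho_0\big)\leqslant\Phi(\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take a chain without empty forks that attains the maximum in \eqref{eq:Phi}, and use the notation of Lemma~\ref{lem:local}. Its value is
\begin{equation}\label{eq:value}
\Phi(\mu)=2f(\mu)+\sum_{i=1}^m\big(12J\,\omega(d_i)-\ip{\mu}{y_i+z_i}\big).
\end{equation}

We first verify \eqref{eq:straight}. By the triangle inequality and (A2),
\[
12J\,\omega(d_i)\leqslant12J\sum_a(y_{i,a}+z_{i,a})\,\omega(\one_a)\leqslant\tfrac13\ip{\mu}{y_i+z_i}.
\]
If $\underline\mu$ is the least expected travel time of a road, the $i$-th summand in \eqref{eq:value} is therefore at most $-\frac23\underline\mu\,\ell_i$. Replace forks $i+1,\dots,i'$ by a single fork whose two walks both equal one path with $\dist(v_i,v_{i'})$ roads. Neither side becomes longer, so the result is again a chain. By (A1), the new summand is at least $-2\kappa\underline\mu\dist(v_i,v_{i'})$. Maximality gives
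\[
-\tfrac23\underline\mu\,(L_{i'}-L_i)\geqslant-2\kappa\underline\mu\dist(v_i,v_{i'}),
\]
which is \eqref{eq:straight}.

Take $\psi_k$ and $I_k$ from Lemma~\ref{lem:local}, and then $\xi_k$ and $\nu$ from Lemma~\ref{lem:walk}. Define
\[
x(\xi):=\frac{y+z}2-\frac12\sum_k\sum_{i\in I_k}\sgn\big(\xi_k\ip{\psi_k}{d_i}\big)\,d_i,\qquad\sgn0:=0.
\]
At fork $i$ this vector uses $y_i$, $z_i$, or their average, so it is a convex combination of walks from $s$ to $t$. By (A2) the vector $\mu+\nu$ is positive, and hence $f(\mu+\nu)\leqslant\ip{\mu+\nu}{x(\xi)}$. The $\xi_k$ are independent and symmetric, so all cross terms have mean zero and
\[
\E f(\mu+\nu)\leqslant\frac12\ip{\mu}{y+z}-\frac12\sum_k\E|\xi_k|\sum_{i\in I_k}|\ip{\psi_k}{d_i}|.
\]
Since $\E|\xi_k|\geqslant\gamma\geqslant624\,\kappa J\cdot12J$, Lemma~\ref{lem:local} and \eqref{eq:value} give
\begin{equation}\label{eq:gain}
f(\mu)-\E f(\mu+\nu)\geqslant\tfrac12\Phi(\mu).
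\end{equation}
Lemma~\ref{lem:walk} with $g=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Every $\mu\in\mathscr K(C,\kappa,\zeta)$ satisfies (A1) and (A2). With $c:=\Gamma+1$,
\[
\mathscr V(\mu)\subset\mathscr K(cC,3\kappa,\zeta/2)=c\,\mathscr K\big(C,3\kappa,\zeta/(2c)\big).
\]
It remains to note that $R(c\Theta)\leqslant cR(\Theta)$ for every $\Theta$. Indeed, if $X$ has mean $c\theta$, then adding suitable independent noise to $X/c$ gives data with mean $\theta$ and the original variances, and $\Reg(c\theta,\cdot)=c\Reg(\theta,\cdot)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
With the enlarged $\tau$, the proof of Lemma~\ref{lem:fit} shows that \eqref{eq:good} holds in all runs and in the final stage, with probability at least $1-\alpha$. We work on this event. The other proofs use only that $\tau\geqslant1$. Write $R:=R_g(\mathscr V(\mu))$.

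We have $f_g(\theta)=\min_\beta\{f(\theta+q_\beta)+c_\beta\}$. Fix $\beta$ that attains this minimum at $\theta=\mu$. By Theorem~\ref{thm:main}(i),
\[
\rho':=\Reg_g(\mu,\hat x_\beta)\leqslant\Reg(\mu+q_\beta,\hat x_\beta)\leqslant\Phi(\mu+q_\beta).
\]
The vector $\mu+q_\beta$ satisfies (A1) and (A2), so \eqref{eq:gain} applies to it. For the corresponding $\nu$,
\[
f_g(\mu)-\E f_g(\mu+\nu)\geqslant f(\mu+q_\beta)-\E f(\mu+q_\beta+\nu)\geqslant\tfrac12\Phi(\mu+q_\beta).
\]
Lemma~\ref{lem:walk} now gives $\rho'\leqslant QR$.

Put $\rho:=\Reg_g(\mu,\hat x)$ and $d:=\hat x-\hat x_\beta$. The final stage ensures that $\rho\leqslant\rho'+2\omega(d)$, so we may assume $\omega(d)>0$. Regard the two routes as fixed, and apply Lemma~\ref{lem:walk} to a single $\psi\in U$ with $\ip{\psi}{d}=\omega(d)$. Choosing between the two routes according to the sign of $\xi$ shows that
\[
\tfrac12QR\geqslant f_g(\mu)-\E f_g(\mu+\xi\psi)\geqslant\tfrac12\big(\gamma\,\omega(d)-\rho-\rho'\big).
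\]
Hence $(\gamma-2)\,\omega(d)\leqslant QR+2\rho'\leqslant3QR$. As $\gamma\geqslant8$, we conclude that $\rho\leqslant2QR$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $n:=2N+2$ be the number of segments of a long branch. A route chooses one branch at each of the $N+1$ places, and its regret is the sum of the losses of these choices. We have $\ip{\mu}{d_0}=-Cn/2$, and $\ip{\mu}{d_k}=4\Delta$ for $k\geqslant1$. So the upper long branch and the lower short branches are optimal. Write $Z:=X-\mu$.

\smallskip
\emph{Upper bounds.}
On the four pairs of corresponding segments of a short fork, a vector $\nu$ differs by at most $S(\nu)$, $3S(\nu)$, $3S(\nu)$ and $S(\nu)$. Hence $|\ip{\nu}{d_k}|\leqslant8S(\nu)$ for $k\geqslant1$. As $8\Gamma C=4\Delta$, the lower short branches are optimal throughout $\mathscr V(\mu)$. The rule that takes them, and picks the long branch by the sign of $\ip{X}{d_0}$, loses at most the absolute error of $\ip{X}{d_0}$. So $R(\mathscr V(\mu))\leqslant\sqrt{2n}$.

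All routes have the same number of roads, and every other walk from $s$ to $t$ has more. For large $\zeta$, both sides of a maximizing chain are therefore routes. Each $y_i-z_i$ is then a signed sum of vectors $d_k$, and each place $k$ at which the sides differ occurs once. Such a place with $k\geqslant1$ contributes at most $12J\cdot8C-4\Delta\leqslant0$ to \eqref{eq:Phi}. Hence $\Phi(\mu)\leqslant12J\,\omega(d_0)\leqslant12J\tau\sqrt{2n}$.

\smallskip
\emph{Reduction to the posterior mean.}
Exchanging the two branches at any place, together with their dead ends, is an automorphism of the network. So all routes have the same posterior variance, and minimizing a quantile amounts to minimizing the posterior mean. The upper branch at place $k$ is chosen if
\[
T_k(\lambda):=\ip{\mu^0}{d_k}+\ip{Z-\tfrac C2d_0}{H_\lambda d_k}
\]
is negative, and the lower branch if it is positive.

\smallskip
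\emph{The case $\lambda\geqslant1000$.}
Pair each dead end with the road of the long branch that leads to it from the side of $s$. This gives $2N$ disjoint paths of $16$ segments each. Let $L'$ be the Laplacian of these paths, with all other segments isolated. Then $\bar L-L'$ is positive semi-definite, so $\ip{d_0}{H_\lambda d_0}\leqslant\ip{d_0}{(I+\lambda L')^{-1}d_0}$.

On each path, $d_0$ has two equal entries $\pm1$ and is otherwise zero. The smallest positive eigenvalue of the path is $4\sin^2(\pi/32)\geqslant1/64$. So each path contributes at most $4/16+2/(1+\lambda/64)\leqslant3/8$. The four remaining segments of the long branches contribute $4$. Thus $\ip{d_0}{H_\lambda d_0}\leqslant3N/4+4\leqslant n/2$, and
\[
T_0(\lambda)\geqslant Cn/4+\ip{Z}{H_\lambda d_0}.
\]
Let $(e_i)$ be an orthonormal eigenbasis of $\bar L$, ordered by increasing eigenvalue. The corresponding eigenvalues of $H_\lambda$ decrease and lie in $[0,1]$. Summation by parts gives
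\[
\sup_\lambda|\ip{Z}{H_\lambda d_0}|\leqslant\max_j\Big|\sum_{i\leqslant j}\ip{Z}{e_i}\ip{d_0}{e_i}\Big|.
\]
By Kolmogorov's inequality, the right-hand side is at least $Cn/4$ with probability at most $32/(C^2n)$, which tends to zero. Outside this event, the lower long branch is chosen for all $\lambda\geqslant1000$. The loss is $Cn/2$, which is of order $N/\log^2N$.

\smallskip
\emph{The case $\lambda\leqslant1000$.}
Fix $k\geqslant1$. The vector $H_\lambda d_k$ changes sign when the branches at place $k$ are exchanged. So it equals some $x\in\mathbb R^4$ on the upper branch, $-x$ on the lower branch, and zero elsewhere. Here $(I+\lambda L_0)x=\one$, where $L_0$ is the Laplacian of a path on four points plus $\mathrm{diag}(\deg w_{k-1},0,0,\deg w_k)$.

The matrix $I+\lambda L_0$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $(I+\lambda L_0)\one\leqslant(1+4\lambda)\one$, every entry of $x$ is at least $1/4001$.

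Let $\mathscr E_k$ be the event that, on each of the four pairs of corresponding segments, the upper value of $Z$ is at least $1$ below the lower value. On $\mathscr E_k$ we have $T_k(\lambda)\leqslant4/5000-4/4001<0$ for all $\lambda\leqslant1000$. The upper branch is then chosen, at a loss of $4\Delta$. The events $\mathscr E_k$ are independent and have a fixed positive probability. By the law of large numbers, with probability tending to one the regret is at least a constant times $N$ for all $\lambda\leqslant1000$.
\end{proof}

\end{document}
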